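\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Papp}{\Pi_{\mathrm{app}}}
\newcommand{\Pex}{\Pi_{\mathrm{ex}}}

\begin{document}
\title{On the Price of Training Consistency in Cross-validation for Sparse Reduced Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$ trainings in cross-validation often select different models, so the pooled validation error need not describe any one of them. We ask whether a better learning algorithm could prevent this. In regression with Gaussian predictors and noise, we require trainings that share a random seed to return the same pattern of $J$ predictors and $r$ factors, with approximation error at most $\delta$. For $J$ below a constant fraction of $p$, and $\delta$ between a multiple of the minimax rate and the noise variance, we find the order of the exponent of the best success probability, in the worst case over designs. The bounds match for fixed $K$, and up to logarithms of $K$ when $K$ grows moderately. If the structure holds approximately, the exponent is $\sigma^2\{r(J-r)+\IF\}^2/(Kn\delta)$, where $\IF=J\log(ep/J)$. For a single response and exact sparsity a different law holds: with $K$ fixed, agreement with probability one half needs an error of order $\sigma^2\,\IF\,(J+\IF/\log\IF)/n$. Even with uncorrelated predictors, the trainings of any sparse rate-optimal estimator disagree with probability tending to one at some signal once $J\gg K\log(ep/J)$. The rules that attain our bounds may use $J$, $r$, the noise level and the design covariance, and they are not computationally efficient.
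\end{abstract}

\section{Background}

Cross-validation (CV) is the usual way to tune a sparse or low-rank fit. We study it in the model $Y=XB^*+E$, where $Y\in\mathbb R^{n\times m}$, the rows of $X\in\mathbb R^{n\times p}$ are i.i.d.\ $\mathcal N(0,\Sigma)$, and $E$ is independent of $X$ with i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. In sparse reduced rank regression the responses depend, exactly or approximately, on $r$ factors built from $J$ predictors (Bunea et al., 2012; She, 2017). Let
\begin{equation}
R=r(J-r),\qquad \IF=J\log(ep/J),\qquad H=R+\IF,\qquad P_o=mr+H .
\end{equation}
The inflation $\IF$ pays for choosing the predictors, $R$ for choosing the factors, and $mr$ for their coefficients. The minimax rate of prediction is $\sigma^2P_o/n$.

She and Tran (2019) pointed out that, at a fixed regularization parameter, the $K$ trainings of CV can select quite different models. They called this \emph{training inconsistency}. Their remedy, structural cross-validation (SCV), extracts a selection-projection pattern from the whole dataset, cross-validates only the least squares coefficients on that pattern, and adds a correction in $R$ and $\IF$. A basic question remains. Is the inconsistency a defect of the lasso and similar methods, or would every algorithm suffer from it? If so, how much accuracy must be given up before the trainings can agree?

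The instability of subset selection is well known (Breiman, 1996; Xu et al., 2012). Resampling is the usual response (Meinshausen and B\"uhlmann, 2010); see also the recent preprint arXiv:2612.31638 on reproducible feature selection. Adrian et al.\ (2024) obtain a leave-one-out guarantee by returning a set of models.

Exact agreement has been studied under the name of replicability (Impagliazzo et al., 2022), where two runs with a shared seed and independent samples must coincide with high probability. This corresponds to $K=2$. Up to logarithms, the cost is then quadratic in the log-cardinality of a finite class in agnostic classification (Bun et al., 2023), and quadratic in the dimension in mean estimation (Hopkins et al., 2024). Larsen et al.\ (2026) and Zhang (2026) treat noise-free classification. Our problem involves $K$ overlapping training sets, agreement probabilities that may be exponentially small, and noisy sparse models with arbitrary designs.

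The paper makes three contributions. First, we bound the probability that $K$ trainings agree, for every algorithm. The bound shows that training inconsistency is unavoidable at the minimax rate when $J\gg K\log(ep/J)$, even if $\Sigma=I$. Second, for approximately structured signals and worst-case designs, we show that the agreement exponent is governed by $H^2$ and is attained by a randomized information criterion. Third, and this is our main result, for a single response and exact sparsity we show that the square is replaced by the \textbf{product} of the inflation and a smaller local dimension. For example, with $K$ fixed and $J=\sqrt p$, agreement raises the error from $J\log p$ to $J^2\log p$ under exact sparsity and to $J^2\log^2p$ under approximate sparsity, in units of $\sigma^2/n$. The last two contributions hold in the range \eqref{cond} below.

We write $\|B\|_\Sigma^2=\tr(B^T\Sigma B)$. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$, $cs(B)$ is the column space of $B$, and $\mathcal P_V$ is the orthogonal projection onto $V$. A vector is $J$-sparse if it has at most $J$ nonzero entries. When $m=1$ we write $\beta^*$ for $B^*$. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $C_0$ is a sufficiently large universal constant.

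\section{Training Consistency}\label{sec:def}

Let $n=Kd$ with $K\ge2$. Split the rows into $K$ folds of size $d$, and let $(X^{-k},Y^{-k})$ be the data outside fold $k$.

Let $1\le r\le J$, with either $r\le m$ or $r=J$. A \emph{pattern} is an $r$-dimensional subspace $V\subset\mathbb R^p$ whose vectors are supported on a common set of $J$ coordinates. These are the column spaces of the structural patterns of She and Tran (2019). When $r=J$ a pattern is just a set of variables. Its approximation error is
\[
b(V)=\min\{\|B-B^*\|_\Sigma^2:\ cs(B)\subset V\}.
\]
Every estimate with pattern $V$ has excess prediction error at least $b(V)$.

A \emph{training rule} consists of $K$ measurable maps $\hat V_k=f_k(X^{-k},Y^{-k},\xi)$, where the seed $\xi$ is independent of the data. The maps may differ between folds and may depend on every parameter except $B^*$. In particular, each training may tune itself in any way on its own data. The rule succeeds on the event
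\[
\mathcal A_\delta=\{\hat V_1=\dots=\hat V_K,\ b(\hat V_1)\le\delta\}.
\]

We begin with uncorrelated predictors, and allow far more than $J$ variables to be selected.

\begin{theorem}\label{th:iso}
Let $m=1$, $\Sigma=I$, $p\ge C_0J$, $n\ge C_0\IF$ and $\delta\ge\sigma^2J/n$. For every training rule whose outputs are sets of at most $\sqrt{pJ}$ variables,
\[
\inf_{\beta^*\ J\text{-sparse}}\EP(\mathcal A_\delta)\le2\exp\Big(-\frac{c\,\sigma^2J^2}{Kn\delta}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:iso}
Let $m=1$, $\Sigma=I$, $p\ge C_0J$ and $n\ge C_0\IF$. Let $\hat\beta^{-k}$ be any estimates computed from $(X^{-k},Y^{-k},\xi)$, and let $A\ge1$. Suppose that for every $J$-sparse $\beta^*$, with probability at least $1-\epsilon$, the estimate $\hat\beta^{-1}$ is $\sqrt{pJ}$-sparse and $\|\hat\beta^{-1}-\beta^*\|^2\le A\sigma^2\IF/n$. Then
\[
\inf_{\beta^*\ J\text{-sparse}}\EP(\text{the $K$ supports coincide})\le\epsilon+2\exp\Big(-\frac{cJ}{AK\log(ep/J)}\Big).
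\]
\end{corollary}

Thus, when $J\gg K\log(ep/J)$, a method that stays sparse and rate optimal cannot be made training consistent. Constraints, nonconvex penalties, bagging and shared randomization are all covered by the corollary. SCV escapes the bound because its patterns depend on the held-out responses. The bound also ceases to apply if some observations are reserved and never held out.

To measure the price without conditions on the design, define
\[
\Pex(\delta)=\inf_\Sigma\ \sup_{\text{rules}}\ \inf_{B^*}\ \EP(\mathcal A_\delta).
\]
Here the rules return patterns, $\Sigma$ ranges over all covariance matrices of rank at least $J$, and $B^*$ ranges over the matrices for which some pattern has $b(V)=0$. Define $\Papp(\delta)$ in the same way, but ask only that some pattern have $b(V)\le10^{-4}\delta$. Clearly $\Papp\le\Pex$. Neither definition restricts the signal strength. From now on we assume
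\begin{equation}\label{cond}
p\ge C_0J,\qquad K\le p,\qquad C_0\,\sigma^2\,\frac{P_o+K\log K}{n}\le\delta\le\sigma^2 .
\end{equation}
In this range, least squares on any pattern with $b(V)\le\delta$ has excess prediction error $O(\delta)$ with high probability; see \eqref{sandwich}. So $\delta$ may be read as the prediction error.

\section{Optimal Agreement on Selection-Projection Patterns}\label{sec:app}

\begin{theorem}\label{th:app}
Assume \eqref{cond}, and let $s^2=\sigma^2H^2/(Kn\delta)$. Then
\[
\tfrac34\exp\{-C(s^2+s\sqrt{\log K})\}\le\Papp(\delta)\le2\exp(-cs^2).
\]
If $R\ge\IF$, the same bounds hold for $\Pex(\delta)$.
\end{theorem}

The quantity that is squared is $R+\IF$, the same combination that appears in the correction of SCV. The term $mr$ is not squared, because the trainings need not agree on the coefficients. At the minimax rate $\delta\asymp\sigma^2P_o/n$ the exponent is of order $H^2/(KP_o)$. For fixed $K$, agreement therefore costs nothing in rate when $mr\gtrsim H^2$. When $mr\lesssim H$, its probability at the minimax rate is exponentially small in $H$.

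The lower bound on $\Papp$ is attained by an information criterion with a random penalty. Let $\mu$ be the following law on patterns. Draw a set $\mathcal J$ uniformly among those of size $J$ with $\Sigma[\mathcal J,\mathcal J]$ nonsingular. Then draw a subspace of $\mathbb R^{\mathcal J}$ of dimension $r$, uniformly with respect to the inner product given by $\Sigma$. Let $\RSS_k(V)=\min_{cs(B)\subset V}\|Y^{-k}-X^{-k}B\|^2$.

\begin{enumerate}
\item The seed consists of i.i.d.\ patterns $V_1,V_2,\dots$ from $\mu$ and the arrival times $t_1<t_2<\cdots$ of a unit-rate Poisson process.
\item Training $k$ returns the $V_i$ that minimizes
\begin{equation}\label{ric}
\RSS_k(V_i)+\frac{n\delta}{AH}\log t_i ,
\end{equation}
where $A$ is a large universal constant.
\end{enumerate}

Since $t_i\approx i$, each pattern is charged the logarithm of its position in a shared random list. The rule does not use $\sigma$. For pure variable selection with nonsingular $\Sigma$, it does not use $\Sigma$ either. Bun et al.\ (2023) used exponential weights with shared randomness for finite classes. The additional work here is to handle a continuum of patterns with unbounded signals, to keep $mr$ out of the square, and to gain the factor $K$.

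\section{Optimal Agreement under Exact Sparsity}\label{sec:ex}

An approximation error well below $\delta$ does not affect ordinary minimax rates. One might therefore expect $\Pex$ to behave like $\Papp$. For variable selection it does not.

\begin{theorem}\label{th:ex}
Assume \eqref{cond}, with $m=1$ and $r=J$. Let
\[
L=\frac{n\delta}{\sigma^2\IF},\qquad D=J+\frac{\IF}{\log(KL)},\qquad s^2=\frac{\sigma^2\,\IF\cdot D}{Kn\delta}.
\]
Then
\[
\tfrac34\exp\{-C(s^2+s)\log K\}\le\Pex(\delta)\le2\exp(-cs^2).
\]
\end{theorem}

The two factors have different meanings. The inflation is the logarithm of the number of models that may have to be told apart at resolution $\sqrt\delta$. The factor $D$ is a local dimension: it counts the directions in which the noise can move a well-designed estimate. Approximate sparsity leaves room for a solid cube of signals with dimension of order $\IF$, and the two factors then coincide. Under exact sparsity, our least favorable signals lie on products of edge graphs of cubes. These have entropy of order $\IF$ but dimension only of order $D$. The designs that contain them are highly collinear.

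The rule that attains the bound rests on one observation. The minimax error from $i$ observations is of order $\sigma^2\IF/i$, but no single signal is least favorable at many scales of $i$. For each exactly sparse signal, the error at a randomly chosen scale is typically only $O(\sigma^2D/i)$. When $L$ is large compared with $K^2$, the rule is as follows.

\begin{enumerate}
\item Draw a shared batch size whose logarithm is nearly uniform between $\log(\sigma^2\IF/\delta)$ and $\log d$. Cut each fold into batches of that size, and compute an exponentially weighted estimate on each batch.
\item In training $k$, take a robust average $\bar\beta_k$ of the estimates from the batches outside fold $k$.
\item Generate $O(\IF)$ synthetic observations from $\bar\beta_k$, using shared predictors and coupled responses. Run best subset selection on them.
\end{enumerate}

Small batches increase the bias but reduce the variance of the average, and only the variance affects agreement. For smaller $L$ we use \eqref{ric}.

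\begin{corollary}\label{cor:rate}
Fix $K$, assume \eqref{cond}, and let
\[
\delta_{\rm app}=\frac{\sigma^2H^2}{n},\qquad \delta_{\rm ex}=\frac{\sigma^2\,\IF}{n}\Big(J+\frac{\IF}{\log\IF}\Big).
\]
There are constants $c_K,C_K>0$ such that $\Papp(\delta)\ge1/2$ if $\delta\ge C_K\delta_{\rm app}$, and $\Papp(\delta)<1/2$ if $\delta\le c_K\delta_{\rm app}$. When $m=1$ and $r=J$, the same holds for $\Pex$ with $\delta_{\rm ex}$.
\end{corollary}

Table \ref{tab} gives the resulting rates for a single response.

\begin{table}[h]
\centering
\caption{\label{tab}Order of the worst-case prediction error, in units of $\sigma^2/n$, for $m=1$, fixed $K$ and $n\gg\IF^2$.}
\begin{tabular}{lccc}
\hline
 & no agreement & agreement, & agreement,\\
 & required & exact sparsity & approximate sparsity\\
\hline
$J=1$ & $\log p$ & $\log^2p/\log\log p$ & $\log^2p$\\
$J=p^\kappa$, fixed $\kappa\in(0,1)$ & $J\log p$ & $J^2\log p$ & $J^2\log^2p$\\
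\hline
\end{tabular}
\end{table}

\section{Discussion}

When every observation is held out once, three aims conflict in large sparse models. They are a model common to all trainings, a selection that does not see the validation responses, and rate-optimal prediction. Ordinary CV gives up the first, and SCV gives up the second. Theorems \ref{th:app} and \ref{th:ex} say how much of the third must be given up to keep the other two.

Several questions are not settled here. For exact structure with many responses and $R\ll\IF$, our proofs place the numerator of the exponent between $R^2+\IF\cdot D$ and $H^2$, which differ by at most a logarithmic factor. We do not prove a bound matching Theorem \ref{th:iso} at $\Sigma=I$, and we do not know whether the logarithms of $K$ are needed. Finally, our two rules serve to establish the limits. They take $J$, $r$ and $\delta$ as inputs, and they search over exponentially many models.

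\appendix

\section{Proofs of Theorem \ref{th:iso} and Corollary \ref{cor:iso}}

By scaling, we take $\sigma=1$ in all the proofs. We use Gaussian concentration, the bounded differences inequality and the tensorization of entropy as given in Boucheron et al.\ (2013).

For $j\le N$, the singular values of an $N\times j$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt j+t)$, and each side fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound, a matrix $\Gamma$ with $N\ge C\,\IF$ independent $\mathcal N(0,\Sigma)$ rows satisfies, with probability at least $1-e^{-cN}$,
\begin{equation}\label{rip}
\tfrac12\sqrt N\|v\|_\Sigma\le\|\Gamma v\|\le2\sqrt N\|v\|_\Sigma\quad\text{for all $2J$-sparse }v .
\end{equation}

A law satisfies ${\rm LS}(\tau^2)$ if $\Ent(f^2)\le2\tau^2\EE\|\nabla f\|^2$ for every smooth, bounded, Lipschitz $f\ge0$, where $\Ent(F)=\EE F\log F-\EE F\log\EE F$. The image of a standard Gaussian vector under a $\tau$-Lipschitz map satisfies ${\rm LS}(\tau^2)$ (Gross, 1975).

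All our impossibility results follow from the next lemma. Its first step is related to the entropy bound for two agreeing runs in arXiv:2612.46744, and its second step follows Gross's proof of hypercontractivity.

\begin{lemma}\label{lem:agree}
Let $Y=\eta(\theta)+E$, where $\theta$ is random and independent of the standard Gaussian matrix $E$. Suppose that the law of $\eta(\theta)$ satisfies ${\rm LS}(\tau^2)$, and that $\hat V_k$ is a function of $Y^{-k}$. If the sets $A_V$ satisfy $\EP(\theta\in A_V)\le e^{-h}$ for every $V$, then
\[
\EP(\hat V_1=\dots=\hat V_K,\ \theta\in A_{\hat V_1})\le\exp\Big(-\frac{h}{K(1+\tau^2)}\Big).
\]
\end{lemma}

\begin{proof}
Let $t_0=(K-1)/K$. Given $\eta$, the folds are independent and each is used by $K-1$ trainings. For any measurable set $\mathcal U$ of outputs, the Loomis--Whitney inequality for product measures (Finner, 1992) and the AM--GM inequality give
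\begin{equation}\label{lw}
\EP_\eta(\hat V_k\in\mathcal U\text{ for all }k)^{t_0}\le\prod_k\EP_\eta(\hat V_k\in\mathcal U)^{1/K}\le\frac1K\sum_k\EP_\eta(\hat V_k\in\mathcal U).
\end{equation}
The law of the common output on the event of agreement is therefore purely atomic. Indeed, splitting a nonatomic part of mass $w>0$ into $M$ equal pieces would give $M(w/M)^{t_0}\le1$ for every $M$. The measures $\EP_\eta$ are equivalent, so the countable set of atoms does not depend on $\eta$.

Fix an atom $V$. Let $g(\eta)=\EP_\eta(\hat V_k=V\text{ for all }k)$ and $\pi_V=K^{-1}\sum_k\EP(\hat V_k=V)$. Then $g$ is smooth and positive, $\sum_V\pi_V\le1$, and $\EE g^{t_0}\le\pi_V$ by \eqref{lw}.

The gradient $u=\nabla\log g$ is the mean of $E$ given that all trainings return $V$. Jensen's inequality gives $e^{\|u\|^2}\le e^{\|u\|^2/2}/g$, that is,
\[
\|\nabla\log g\|^2\le2\log(1/g).
\]
Put $\psi(t)=-\log\EE g^t$. Applying ${\rm LS}(\tau^2)$ to $f=g^{t/2}$ and dividing by $\EE g^t$ gives $\psi-t\psi'\le\tau^2t^2\psi'$. Hence $\psi(t)(1/t+\tau^2)$ is nondecreasing. Comparing $t=1$ with $t=t_0$,
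\[
\EE g\le\pi_V^{1+\gamma},\qquad \gamma=\frac1{(K-1)(1+\tau^2)} .
\]
It follows that
\[
\EE[g\,1\{\theta\in A_V\}]\le\min(e^{-h},\pi_V^{1+\gamma})\le e^{-h\gamma/(1+\gamma)}\pi_V .
\]
Sum over the atoms, and note that $\gamma/(1+\gamma)\ge1/\{K(1+\tau^2)\}$.
\end{proof}

To prove Theorem \ref{th:iso}, take $J$ disjoint blocks of $N=\lfloor p/J\rfloor$ coordinates and a standard Gaussian vector $\theta$. Within each block let
\[
\beta_j^*=a\big(\theta_j-\max_{l\ne j}\theta_l\big)_+ ,
\]
where the maximum is over that block. Set all other coordinates to zero. Each block has one nonzero coefficient, at a uniform position, and it equals $a$ times the gap between the two largest $\theta_j$ in the block.

The map $\theta\mapsto\beta^*$ is continuous and piecewise linear, with Jacobian of operator norm $\sqrt2a$. Its increments are $2J$-sparse. So for any $X$ satisfying \eqref{rip}, the law of $X\beta^*$ satisfies ${\rm LS}(8na^2)$.

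Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\theta_{\max}$ be the maximum in a block. By Jensen's inequality,
\[
\EP({\rm gap}>x)=N\!\int\!\varphi(v+x)\Phi(v)^{N-1}dv=\EE e^{-x\theta_{\max}-x^2/2}\ge e^{-x\sqrt{2\log N}-x^2/2}.
\]
For $x=1/(100\sqrt{\log N})$ this is at least $0.985$. Let $\mathcal L$ be the event that at least $3J/4$ gaps exceed $x$. By Markov's inequality, $\EP(\mathcal L)\ge0.94$.

Choose $a$ so that $a^2x^2J/4=\delta$, and put $A_{\mathcal J}=\mathcal L\cap\{b(\mathcal J)\le\delta\}$. On $A_{\mathcal J}$, the set $\mathcal J$ contains the nonzero coordinate of at least $J/2$ blocks. For a fixed $\mathcal J$ with $|\mathcal J|\le\sqrt{pJ}$, the expected number of such blocks is at most $J\sqrt{2/N}$. Chernoff's bound gives
\[
\EP(A_{\mathcal J})\le(2e\sqrt{2/N})^{J/2}\le N^{-J/8}.
\]

Apply Lemma \ref{lem:agree} conditionally on $X$ and $\xi$, with $h=J\log N/8$ and $\tau^2=Cn\delta\log N/J\ge1$. We obtain
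\[
0.94\inf_{\beta^*}\EP(\mathcal A_\delta)\le\exp\{-cJ^2/(Kn\delta)\}+e^{-c'n}.
\]
Since $J^2/(Kn\delta)\le J\le n/C_0$, the second term is at most half of the first. This proves the theorem.

For the corollary, take $\delta=A\,\IF/n$. Let $\hat V_k$ be the support of $\hat\beta^{-k}$, replaced by the empty set if it has more than $\sqrt{pJ}$ elements. \qed

\section{Proof of Theorem \ref{th:app}}

\subsection{The upper bound on $\Papp$}\label{app:conv}

One family of priors serves both here and in Theorem \ref{th:ex}.

\begin{lemma}\label{lem:cube}
Let $\ell,D_0\ge1$ be integers with $q=\ell D_0\le n\delta\le n$, and let $a=40\sqrt{\delta/q}$. Let $\theta\in\mathbb R^q$ consist of $D_0$ independent points, each uniform on the edges of the cube $[0,a]^\ell$. Assume the following.
\begin{enumerate}
\item[(i)] Given $X$, the mean of $Y$ is an affine function of $\theta$, which is $3\sqrt n$-Lipschitz with probability at least $1-e^{-n/2}$.
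\item[(ii)] Each set $A_V$ lies within distance $4\sqrt\delta$ of an affine subspace of dimension at most $q/2$.
\end{enumerate}
Then every training rule satisfies
\[
\EP(\hat V_1=\dots=\hat V_K,\ \theta\in A_{\hat V_1})\le2\exp\{-c\,qD_0/(Kn\delta)\}.
\]
\end{lemma}

\begin{proof}
We first prove a logarithmic Sobolev inequality. Let $f\ge0$ on any probability space, and put $w^2=\EE f^2$ and ${\rm osc}(f)=\sup f-\inf f$. Since $\log x\le x-1$,
\begin{equation}\label{osc}
\Ent(f^2)\le\EE[(f-w)^2(f+w)^2]/w^2\le4\,{\rm osc}(f)^2 .
\end{equation}
A uniform point on the edges of $[0,1]^\ell$ is obtained by moving from a uniform vertex $v$, along a uniform direction $i$, by a uniform distance $t\in[0,1]$. Let $e(v,i)$ be the integral of $\|\nabla f\|^2$ along that edge. We tensorize the entropy over the independent variables $v_1,\dots,v_\ell$ and $(i,t)$, and apply \eqref{osc} to each.

Let $v^j$ be $v$ with its $j$th bit flipped. The squared oscillation in $v_j$ is at most $3\{e(v,i)+e(v,j)+e(v^j,i)\}$, because these three edges join the two points. The squared oscillation in $(i,t)$ is at most $4\sum_je(v,j)$. Summing and taking expectations,
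\[
\Ent(f^2)\le4(9\ell+4\ell)\,\EE\|\nabla f\|^2 .
\]
Tensorizing over the $D_0$ cubes shows that $\theta$ satisfies ${\rm LS}(26\ell a^2)$. On the event in (i), the mean of $Y$ therefore satisfies ${\rm LS}(\tau^2)$ with $\tau^2=Cn\delta/D_0\ge1$.

Next we bound $\EP(\theta\in A_V)$. Given the $D_0$ directions, the coordinates of $\theta/a$ are independent, lie in $[0,1]$, and have variance at least $1/12$. The distance $F$ from $\theta/a$ to an affine subspace of dimension at most $q/2$ is convex and $1$-Lipschitz, and $\EE F^2\ge q/24$. Talagrand's (1995) inequality states that $\EP(|F-{\rm med}\,F|\ge t)\le4e^{-t^2/4}$. Hence ${\rm med}\,F\ge\sqrt{q/24}-4$. Since $4\sqrt\delta/a=\sqrt q/10$, assumption (ii) gives $\EP(\theta\in A_V)\le e^{-cq}$ once $q$ exceeds a universal constant.

For such $q$, apply Lemma \ref{lem:agree} given $X$ and $\xi$. Because $qD_0/(Kn\delta)\le q\le n$, the term $e^{-n/2}$ is absorbed by the factor $2$. For smaller $q$, the same inequality makes the claim trivial when $c$ is small.
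\end{proof}

\textit{Case (i): $R\ge\IF$.} Then $r<J$, so $r\le m$. Take $\Sigma=I$, $\ell=1$ and $q=D_0=R$, and arrange $\theta$ as a $(J-r)\times r$ matrix. Let the upper left $J\times r$ block of $B_\theta$ consist of $82\sqrt\delta\,I_r$ stacked above $\theta$, and set all other entries to zero. This signal has an exact pattern, and assumption (i) holds.

Let $A_V=\{\theta\in[0,a]^q:\|\mathcal P_V^\perp B_\theta\|^2\le\delta\}$, and let $V_0$ be the span of the first $r$ coordinate vectors. If $A_V$ contains a point $\theta$, then $\|\theta\|\le40\sqrt\delta$ gives $\|\mathcal P_V^\perp\mathcal P_{V_0}\|_{\rm op}\le1/2$. Since $V$ and $V_0$ have the same dimension, also $\|\mathcal P_V\mathcal P_{V_0}^\perp\|_{\rm op}\le1/2$. For $\theta,\theta'\in A_V$ the columns of $B_\theta-B_{\theta'}$ are orthogonal to $V_0$, so
\[
\|\theta-\theta'\|\le2\|\mathcal P_V^\perp(B_\theta-B_{\theta'})\|\le4\sqrt\delta .
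\]
Thus (ii) holds, with a single point as the subspace. As $R\ge H/2$, Lemma \ref{lem:cube} gives $\Papp\le\Pex\le2e^{-cs^2}$.

\medskip
\textit{Case (ii): $R<\IF$.} We use a \emph{latent design}. Let $2J\le q\le n$, and let $\phi_1,\dots,\phi_p$ span $\mathbb R^q$. For $z\sim\mathcal N(0,I_q)$, let the $j$th predictor be $\langle\phi_j,z\rangle$. When we specify fewer than $p$ vectors, the rest are repetitions. The first response has mean $\langle\theta,z\rangle$, which is linear in the predictors, and the other responses are pure noise. Then assumption (i) holds. Also, if $V$ is supported on $\mathcal J$,
\begin{equation}\label{latent}
b(V)\ge{\rm dist}^2(\theta,\ {\rm span}\{\phi_j:j\in\mathcal J\}),
\end{equation}
and this span has dimension at most $q/2$.

Let $N=\lfloor p/J\rfloor$, $u=\lfloor\log N/\log4001\rfloor\ge2$, $\ell=1$ and $q=D_0=Ju$. Then $c\,\IF\le q\le\IF$. Divide the $q$ coordinates into $J$ groups of size $u$. For each group, take as the $\phi_j$ all vectors supported on it with entries in $\{0,1/4000,\dots,1\}$.

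With one predictor from each group, any $\theta\in[0,a]^q$ is approximated with squared error at most $qa^2/4000^2=10^{-4}\delta$. So these signals are admissible for $\Papp$. By \eqref{latent} and Lemma \ref{lem:cube}, $\Papp\le2\exp\{-cq^2/(Kn\delta)\}\le2e^{-c's^2}$.

\subsection{The lower bound on $\Papp$}

We need three lemmas. The first is the standard Poisson coupling; see Li and El Gamal (2018) and Angel and Spinka (2019).

\begin{lemma}\label{lem:couple}
Let $\mu$ be $\sigma$-finite, and let $\{(V_i,t_i)\}$ be a Poisson process with intensity $\mu\otimes dt$ on $t>0$. For positive integrable functions $W_1,\dots,W_K$, let $\hat V_k$ be the $V_i$ that minimizes $t_i/W_k(V_i)$. Then for every measurable $G$,
\[
\EP(\hat V_1=\dots=\hat V_K\in G)\ge\frac{\int_G\min_kW_k\,d\mu}{\int\max_kW_k\,d\mu}.
\]
\end{lemma}

\begin{proof}
A point $(V,t)$ is chosen by every $k$ if no other point $(V',t')$ has $t'\le t\max_kW_k(V')/\min_kW_k(V)$. This has probability $\exp\{-t\int\max_kW_k\,d\mu/\min_kW_k(V)\}$. Integrate over $t>0$ and $V\in G$, using Mecke's formula.
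\end{proof}

Choose $B_0$, with columns in some pattern, such that $\|B_0-B^*\|_\Sigma^2\le10^{-4}\delta$. Since $\Sigma$ has rank at least $J$, we may assume, without changing $\Sigma^{1/2}B_0$, that $B_0$ is supported on a set $\mathcal J_0$ of size $J$ with $\Sigma[\mathcal J_0,\mathcal J_0]$ nonsingular. Its rank is still at most $r$. Let $\mu$ be as in Section \ref{sec:app}, and put
\[
u(V)=\min_{cs(B)\subset V}\|B-B_0\|_\Sigma .
\]

\begin{lemma}\label{lem:volume}
For $t\ge t'>0$, we have $\mu\{u\le t\}\le\binom pJ(6t/t')^R\,\mu\{u\le t'\}$.
\end{lemma}

\begin{proof}
Apply $\Sigma^{1/2}$ throughout. The columns of $\Theta=\Sigma^{1/2}B_0$ lie in an $r$-dimensional subspace $U_0$ of $S_0=\Sigma^{1/2}\mathbb R^{\mathcal J_0}$. Given the support $\mathcal J$, the subspace $U=\Sigma^{1/2}V$ is uniform in $S=\Sigma^{1/2}\mathbb R^{\mathcal J}$, and $u=\|\mathcal P_U^\perp\Theta\|$.

Let $O:S\to S_0$ be the isometry that matches principal vectors. Since $2-2\cos\omega\le2\sin^2\omega$ on $[0,\pi/2]$, we have $\|Ov-v\|\le\sqrt2\,{\rm dist}(v,S_0)$. So $\|w-Ov\|\le3\|w-v\|$ for $w\in S_0$ and $v\in S$. As $OU$ is uniform in $S_0$,
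\[
\mu\{u\le t\mid\mathcal J\}\le\mu\{u\le3t\mid\mathcal J_0\}.
\]

Now let $U\subset S_0$ have principal angles $\omega_i$ with $U_0$, and principal vectors $e_i\in U_0$. Then $u^2=\sum_i\sin^2\omega_i\,\|\Theta^Te_i\|^2$. The point at fraction $\epsilon$ of the minimal geodesic from $U_0$ to $U$ has the same $e_i$ and has angles $\epsilon\omega_i$. Moving to this point therefore multiplies $u$ by at most $2\epsilon$.

The Grassmannian has dimension $R$ and nonnegative curvature. By Bishop's theorem (see Chavel, 2006), its volume density in normal coordinates is nonincreasing along minimal geodesics. So this contraction multiplies volumes by at least $\epsilon^R$. Take $\epsilon=t'/(6t)$, and use that $\mathcal J_0$ has probability at least $1/\binom pJ$. When $R=0$ the contraction is not needed.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $P$ be a uniformly distributed orthogonal projection of rank $j$ in $\mathbb R^N$. If $M$ is symmetric and $\|M\|_{\rm op}\le N/4$, then
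\[
\log\EE e^{\langle P,M\rangle}\le j\,\big(\tr M/N+2\|M\|^2/N^2\big).
\]
\end{lemma}

\begin{proof}
Realize $P$ as the projection onto the range of an $N\times j$ standard Gaussian matrix $Z$. Then $\EE[ZZ^T\mid P]=NP$, so Jensen's inequality gives $\EE e^{\langle P,M\rangle}\le\det(I-2M/N)^{-j/2}$. Now use $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$.
\end{proof}

Let $\alpha=AH/(n\delta)$, $F_k(V)=\RSS_k(V)-\|E^{-k}\|^2$ and $W_k=e^{-\alpha F_k}$. The rule \eqref{ric} is the coupling of Lemma \ref{lem:couple} with these weights. Put $G=\{u\le\sqrt\delta/2\}$. Every $V\in G$ has $b(V)\le\delta$.

\medskip
\textit{Step 1: the weights concentrate on $G$.} Let $z^2=10^{-4}n\delta$. Let $\mathcal E$ be the event that $\|E\|_{\rm op}\le3\sqrt n$, that $\|X(B^*-B_0)\|\le2z$, and that the following hold when $I$ is the full sample or any training set.
\begin{itemize}
\item $X_I$ satisfies \eqref{rip}.
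\item $|\langle E_I,X_I(B-B_0)\rangle|\le z\|X_I(B-B_0)\|$, both for $B=B^*$ and for all $B$ with columns in a pattern.
\end{itemize}

For the last item we use Lemma 4 of She (2017). It concerns the supremum of $\langle E,\Delta\rangle$ over matrices with $\|\Delta\|\le1$, rank at most $r'$, and columns spanned by $J'$ columns of the design. This supremum exceeds $C\{(J'+m)r'+\log\binom p{J'}\}^{1/2}+t$ with probability at most $Ce^{-ct^2}$. With $J'=2J$ and $r'=\min(2r,m)$, the term in braces is at most $CP_o$. By \eqref{cond} and a union bound, $\EP(\mathcal E^c)\le e^{-cn\delta}$.

Let $B$ have columns in a pattern, and put $x=\|X_I(B-B_0)\|$. On $\mathcal E$, expanding the square gives
\[
x^2/4-12z^2\le\|Y_I-X_IB\|^2-\|E_I\|^2\le3x^2+13z^2 .
\]
By \eqref{rip}, applied to each column,
\begin{equation}\label{sandwich}
\tfrac n{32}\|B-B_0\|_\Sigma^2-12z^2\le\|Y_I-X_IB\|^2-\|E_I\|^2\le12n\|B-B_0\|_\Sigma^2+13z^2 .
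\end{equation}
Hence $F_k\le25z^2$ on the subset $G_0=\{u\le\sqrt\delta/100\}$ of $G$. Outside $G$ we have $F_k\ge25z^2+nu^2/64$, because $37z^2\le n\delta/256$. Summing over the shells $j<2u/\sqrt\delta\le j+1$ and using Lemma \ref{lem:volume},
\[
\frac{\int_{G^c}\max_kW_k\,d\mu}{\int_G\max_kW_k\,d\mu}\le\sum_{j\ge1}e^{-AHj^2/256}\binom pJ\{300(j+1)\}^R\le0.1
\]
for a large universal $A$. By Lemma \ref{lem:couple},
\begin{equation}\label{ratio}
\EP(\mathcal A_\delta)\ge\frac{\EE[1_{\mathcal E}\,\rho]}{1.1},\qquad \rho=\frac{\int_G\min_kW_k\,d\mu}{\int_G\max_kW_k\,d\mu}\le1 .
\end{equation}

\medskip
\textit{Step 2: the weights vary little between trainings.} Let $\mathcal E_0\supset\mathcal E$ consist of the conditions on the full sample. Both $\mathcal E_0$ and the law of $(X,E)$ are invariant under rotations of $\mathbb R^n$. In computing $\EE[1_{\mathcal E_0}\rho]$ we may therefore apply an independent uniform rotation to the data. Deleting fold $k$ then amounts to multiplying by $I-P_k$, where each $P_k$ is a uniform projection of rank $d$ and $(P_1,\dots,P_K)$ is independent of $(X,E)$.

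Fix $(X,E)\in\mathcal E_0$ and a pattern $V\in G$ with nonsingular support. Let $\hat E$ be the full-sample residual matrix for $V$. By \eqref{sandwich} and \eqref{rip}, $\|\hat E-E\|\le C\sqrt{n\delta}$. Let $U=XV$, a subspace of dimension $r$, and let $Q_k$ be the projection onto $(I-P_k)U$. Then
\[
F_k(V)=\|\hat E\|^2-\|E\|^2-\langle P_k,M_1\rangle-\langle Q_k,M_2\rangle ,
\]
where $M_1=\hat E\hat E^T-EE^T$ and $M_2=\hat E\hat E^T$. We have $\|M_1\|\le Cn\sqrt\delta$ and $\|M_2\|_{\rm op}\le Cn$, and $M_2$ has rank at most $m$. For $|\lambda|\le c$, Lemma \ref{lem:proj} gives
\[
\log\EE e^{\lambda\langle P_k,M_1\rangle}\le\lambda\,\tr M_1/K+C\lambda^2n\delta/K .
\]

The matrix $M_2$ acts on $U^\perp$, so we may replace $Q_k$ by its compression to $U^\perp$. This compression has a rotation-invariant law and eigenvalues in $[0,1]$. Almost surely $Q_k$ has rank $r$, and it agrees with $I-P_k$ on $U$. So the trace of the compression is $\nu=\langle P_k,\mathcal P_U\rangle$.

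Given its eigenvalues, the compression is a convex combination of its spectral projections on the intervals $(t,1]$, $0<t<1$. These projections are uniformly distributed, and their average rank is $\nu$. By H\"older's inequality and Lemma \ref{lem:proj},
\[
\EE e^{\lambda\langle Q_k,M_2\rangle}\le\EE e^{\lambda'\nu},\qquad \lambda'=\frac{\lambda\,\tr M_2}{n-r}+\frac{2\lambda^2\|M_2\|^2}{(n-r)^2}.
\]
Here $|\lambda'|\le C|\lambda|m\le n/4$. Apply Lemma \ref{lem:proj} once more, to $\nu$. Since $m\le n$ and $mr\le n\delta$,
\[
\log\EE e^{\lambda\langle Q_k,M_2\rangle}\le\frac{\lambda r\,\tr M_2}{K(n-r)}+\frac{C\lambda^2n\delta}{K}.
\]

By the Cauchy--Schwarz inequality, $F_k(V)=\bar F(V)+\Delta_k(V)$, where $\bar F$ depends neither on $k$ nor on the projections, and
\[
\EE e^{\lambda\Delta_k(V)}\le e^{\lambda^2v}\quad\text{for }|\lambda|\le c,\qquad v=Cn\delta/K .
\]
Let $\Delta^*=\max_k|\Delta_k|$ and $\lambda=2\alpha+\sqrt{\log(2K)/v}$. Condition \eqref{cond} ensures $\lambda\le c$. Since $\alpha^2v\le Cs^2$,
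\[
\EE e^{2\alpha\Delta^*(V)}\le(2Ke^{\lambda^2v})^{2\alpha/\lambda}\le e^T,\qquad T=C(s^2+s\sqrt{\log K}).
\]

Let $\bar\mu$ be the probability measure on $G$ proportional to $e^{-\alpha\bar F}d\mu$. By Jensen's inequality,
\[
\rho\ge\frac{\int e^{-\alpha\Delta^*}d\bar\mu}{\int e^{\alpha\Delta^*}d\bar\mu}\ge\Big(\int e^{2\alpha\Delta^*}d\bar\mu\Big)^{-1}.
\]
The measure $\bar\mu$ does not depend on the projections. Another use of Jensen's inequality gives $\EE[1_{\mathcal E_0}\rho]\ge\EP(\mathcal E_0)e^{-T}$. From \eqref{ratio},
\[
\EP(\mathcal A_\delta)\ge(e^{-T}-2e^{-cn\delta})/1.1 .
\]
By \eqref{cond}, $T\le Cn\delta/C_0$. So the right side is at least $\frac34e^{-T}$ when $C_0$ is large. \qed

\section{Proofs of Theorem \ref{th:ex} and Corollary \ref{cor:rate}}

Here $H=\IF$, $L\ge C_0$ and $s^2=D/(KL)$. Let $\Lambda=\log(KL)$.

\subsection{The upper bound on $\Pex$}

We use the latent designs of Section \ref{app:conv}, with $N=\lfloor p/J\rfloor$. Only one response carries signal, so the argument applies to all $m$ and $r$.

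\medskip
\textit{Case (i): $\log N<4\Lambda$.} Then $D\le CJ$. If $J=1$, then $s^2\le C$ and the bound is trivial for small $c$. Otherwise take $D_0=\lfloor J/2\rfloor$ and $\ell=\lfloor\log N\rfloor$. Then $q=\ell D_0$ satisfies $\max(2J,c\,\IF)\le q\le\IF$.

For each of the $D_0$ cubes, take as the $\phi_j$ its $2^\ell\le N$ vertices, padded with zeros. A point on an edge is a linear combination of two vertices. So every $\theta$ drawn as in Lemma \ref{lem:cube} corresponds to a $J$-sparse $\beta^*$. By \eqref{latent} and that lemma,
\[
\Pex\le2\exp\{-cqD_0/(Kn\delta)\}\le2e^{-c's^2}.
\]

\medskip
\textit{Case (ii): $\log N\ge4\Lambda$.} Take
\[
\ell=\lceil\Lambda\rceil,\qquad u=\lfloor\log N/(4\Lambda)\rfloor,\qquad D_0=Ju,\qquad M=\lceil(KL)^2\rceil .
\]
Again $\max(2J,c\,\IF)\le q\le\IF$, and now $D_0\ge cD$.

Place $M+1$ equally spaced points on every edge. Each cube then has at most $\ell2^{\ell-1}(M+1)\le e^{4\Lambda}$ grid points. Divide the cubes into $J$ groups of $u$. For each group, take as the $\phi_j$ all vectors formed by one grid point from each of its cubes, padded with zeros. This uses at most $N$ predictors per group.

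Round $\theta$ to the grid, and call the result $\theta'$. It corresponds to a $J$-sparse $\beta^*$, and
\[
\|\theta-\theta'\|^2\le D_0a^2/M^2\le\delta/4 .
\]
Let $A_{\mathcal J}$ be the set of points within $2\sqrt\delta$ of ${\rm span}\{\phi_j:j\in\mathcal J\}$. Let $\mathcal B_\theta$ be the event that the trainings agree on some $\mathcal J$ with $\theta\in A_{\mathcal J}$. It contains the event of success for the signal $\theta'$.

Suppose that a rule succeeds with probability at least $\pi$ for every $J$-sparse signal. By the Cauchy--Schwarz inequality,
\[
\pi^2\le\EP_{\theta'}(\mathcal B_\theta)^2\le\EP_\theta(\mathcal B_\theta)\ \EE_\theta\Big(\frac{d\EP_{\theta'}}{d\EP_\theta}\Big)^2 .
\]
The last factor equals $(1-2\|\theta-\theta'\|^2)^{-n/2}$, which is at most $\exp(2nD_0a^2/M^2)$. Average over $\theta$ and apply Lemma \ref{lem:cube}. Since $na^2\le CL$,
\[
\pi^2\le2\exp\Big(-\frac{cD_0}{KL}+\frac{CD_0L}{(KL)^4}\Big)\le2\exp\Big(-\frac{cD_0}{2KL}\Big).
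\]
Hence $\Pex\le2e^{-c's^2}$.

\subsection{The lower bound on $\Pex$}

Let $A$ be a large universal constant, chosen below, and let $C_1=36A^2$. If $L\le C_1K^2$, then $\Lambda\le C\log K$ and so $H\le CD\log K$. In that case the claim follows from Theorem \ref{th:app}.

Assume now that $L>C_1K^2$. Put $n_0=\lceil AH/\delta\rceil$ and $n_1=\lfloor d/2\rfloor$. Then $n_1/n_0\ge L/(6AK)\ge\sqrt L$ and $KL\le L^{3/2}$. Therefore
\begin{equation}\label{scales}
\log(n_1/n_0)\ge\Lambda/3\ge1 .
\end{equation}

\medskip
\textit{Step 1: estimation at a random sample size.} We use the cumulative risk bound for Bayes mixtures (see Yang and Barron, 1999). The seed draws $i\in\{n_0,\dots,n_1-1\}$ with probability proportional to $1/i$. A batch has $n_0+i\le d$ observations.

On the first $n_0$ observations of a batch, compute the least squares estimate $\tilde\beta$ over $J$-sparse vectors. Its in-sample error is at most twice the largest norm of a projection of the noise onto $2J$ columns. By a union bound and \eqref{rip}, there is a universal $C_2$ such that the event
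\[
\mathcal G=\{\|\tilde\beta-\beta^*\|_\Sigma\le r_0\},\qquad r_0^2=C_2H/n_0,
\]
has probability at least $1-10^{-4}$. For large $A$ we have $3r_0\le1$.

Let $r_1^2=C_2H/n_1$. For each support of size $J$, fix a maximal $r_1$-separated set of vectors on that support, with respect to $\|\cdot\|_\Sigma$. Let $\mathcal F$ consist of all these vectors that lie within $2r_0$ of $\tilde\beta$. It is nonempty, and a volume comparison gives
\[
\log|\mathcal F|\le H+J\log(5r_0/r_1)\le H+CJ\log(n_1/n_0).
\]
On $\mathcal G$, some element of $\mathcal F$ is within $r_1$ of $\beta^*$, and all elements are within distance $1$ of it.

Put the uniform prior on $\mathcal F$. Let $\hat\beta_{(j)}$ be the posterior mean after $j$ further observations, and let $\hat p_j$ be the predictive density of a new pair $(x,y)$. Densities are taken with respect to $\mathcal N(0,\Sigma)\otimes dy$, and $p^*$ denotes the true one. The estimate from the batch is $\hat\beta_{(i)}$. Conditionally on $\tilde\beta$, on $\mathcal G$, the chain rule for the Kullback--Leibler divergence gives
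\begin{equation}\label{chain}
\sum_{j<n_1}\EE\,{\rm KL}(p^*\|\hat p_j)\le\log|\mathcal F|+n_1r_1^2/2 .
\end{equation}

For $\|v\|_\Sigma=1$, consider $f=(y-x^T\beta^*)\,x^Tv$. Under $p^*$ it has mean $0$ and second moment $1$. Under $\hat p_j$ it has mean $v^T\Sigma(\hat\beta_{(j)}-\beta^*)$ and second moment at most $4$. By the Cauchy--Schwarz inequality,
\[
\Big(\int f(\hat p_j-p^*)\Big)^2\le2\int f^2(\hat p_j+p^*)\int\big(\sqrt{\hat p_j}-\sqrt{p^*}\big)^2 .
\]
The last integral is at most ${\rm KL}(p^*\|\hat p_j)$, so $\|\hat\beta_{(j)}-\beta^*\|_\Sigma^2\le10\,{\rm KL}(p^*\|\hat p_j)$.

The probability of each value of $i$ is at most $1/\{i\log(n_1/n_0)\}$. By \eqref{chain} and \eqref{scales},
\[
\EE\big[\,i\,\|\hat\beta_{(i)}-\beta^*\|_\Sigma^2\,1_{\mathcal G}\big]\le C\Big(J+\frac H{\log(n_1/n_0)}\Big)\le C_3D ,
\]
where $C_3$ does not depend on $A$.

Let $\lambda^2=10^6C_3D/i$. Call a batch \emph{good} if its estimate is within $\lambda/10$ of $\beta^*$. By Markov's inequality, a given batch is good with probability at least $1-2\cdot10^{-4}$. Since $D\le2H$ and $i\ge AH/\delta$, we can choose $A$ so that $\lambda\le\sqrt\delta/16$.

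\medskip
\textit{Step 2: robust averaging.} Cut each fold into $M=\lfloor d/(n_0+i)\rfloor\ge d/(4i)$ batches, and discard the remainder. Given $i$, the $KM$ batch estimates $\hat\beta^l$ are i.i.d. In this step we work in the Euclidean space defined by $\|\cdot\|_\Sigma$, identifying vectors at distance zero.

Let $h(w)=(\lambda^2+\|w\|_\Sigma^2)^{1/2}$. Let $\bar\beta_k$ minimize $\sum_lh(w-\hat\beta^l)$, summed over the batches outside fold $k$. Let $\bar\beta_0$ minimize the sum over all batches. These are smoothed geometric medians (cf.\ Minsker, 2015).

By Markov's inequality, with probability at least $0.99$ at most a fraction $1/40$ of all batches are bad. Then at most $1/20$ of the batches in each training set are bad. We work on this event.

On the sphere of radius $\lambda$ about $\beta^*$, a good term has outward derivative at least $0.9/\sqrt{2.21}>0.6$, and any term has outward derivative at least $-1$. So all $K+1$ minimizers lie inside this sphere. Inside it, a good term has Hessian at least $2.21^{-3/2}\lambda^{-1}I$. Each training objective is therefore strongly convex there, with modulus at least $KM/(8\lambda)$.

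The vectors $g_l=\nabla h(\bar\beta_0-\hat\beta^l)$ have norm at most one and sum to zero. Hence the gradient of the $k$th training objective at $\bar\beta_0$ is $-S_k$, where $S_k$ is the sum of the $g_l$ over fold $k$. It follows that
\[
\|\bar\beta_k-\bar\beta_0\|_\Sigma\le8\lambda\|S_k\|_\Sigma/(KM).
\]

Given $i$ and the unordered batch estimates, $S_k$ is the sum of a sample of size $M$ drawn without replacement from the $g_l$. Sampling with replacement can only increase the expectation of a convex function of this sum (Hoeffding, 1963, Theorem 4, whose proof applies unchanged to vectors). The bounded differences inequality then gives $\EE e^{t\|S_k\|_\Sigma}\le\exp(t\sqrt M+t^2M/2)$ for $t>0$. So $\max_k\|S_k\|_\Sigma^2\le CM\log K$ with probability at least $0.99$.

Altogether, with probability at least $0.98$,
\begin{equation}\label{stable}
\|\bar\beta_0-\beta^*\|_\Sigma\le\frac{\sqrt\delta}{16},\qquad
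\max_k\|\bar\beta_k-\bar\beta_0\|_\Sigma^2\le\frac{C\lambda^2\log K}{K^2M}\le\frac{CD\log K}{Kn}.
\end{equation}

\medskip
\textit{Step 3: a shared synthetic sample.} We project at random and then round, as in the random partitions of Charikar et al.\ (1998). The seed contains an independent matrix $\Gamma$ with $N'=\lceil C_4H\rceil$ i.i.d.\ $\mathcal N(0,\Sigma)$ rows. Note that $\log K\le\log p\le H$. So for large $C_4$, with probability at least $0.99$, the matrix $\Gamma$ satisfies \eqref{rip}, and also $\|\Gamma v\|\le2\sqrt{N'}\|v\|_\Sigma$ for the $K+1$ differences $v$ in \eqref{stable}.

Let $\varsigma=\sqrt\delta/16$, and let $W_k$ be the density of $\mathcal N(\Gamma\bar\beta_k,\varsigma^2I)$ for $0\le k\le K$. Training $k$ draws a vector $w_k$ by the coupling of Lemma \ref{lem:couple}, with weight $W_k$ and Lebesgue measure as $\mu$. It returns the best subset of size $J$ for the regression of $w_k$ on $\Gamma$, breaking ties in a fixed order.

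Condition on the events above. Let $G=\{w:\|w-\Gamma\bar\beta_0\|\le2\varsigma\sqrt{N'}\}$, so that $\int_GW_0\ge0.99$. For $w\in G$ we have $\|w-\Gamma\beta^*\|\le4\varsigma\sqrt{N'}$. The best subset estimate $\check\beta$ then satisfies $\|\Gamma(\check\beta-\beta^*)\|\le8\varsigma\sqrt{N'}$. By \eqref{rip}, $\|\check\beta-\beta^*\|_\Sigma\le16\varsigma=\sqrt\delta$. So the rule succeeds whenever $w_1=\dots=w_K\in G$.

Let $u_k=\Gamma(\bar\beta_k-\bar\beta_0)/\varsigma$ and $a=\max_k\|u_k\|$. By \eqref{stable}, $a^2\le Cs^2\log K$. Write $w=\Gamma\bar\beta_0+\varsigma g$, where $g$ is standard Gaussian under $W_0$. Then $W_k/W_0=\exp(\langle u_k,g\rangle-\|u_k\|^2/2)$.

The variable $Z=\max_k|\langle u_k,g\rangle|$ is $a$-Lipschitz in $g$, and $\EE Z\le a\sqrt{2\log(2K)}$. Gaussian concentration and Jensen's inequality give
\[
\int\max_{k\ge1}W_k\le e^{\EE Z+a^2/2},\qquad \int_G\min_{k\ge1}W_k\ge0.99\,e^{-2\EE Z-a^2/2}.
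\]
By Lemma \ref{lem:couple},
\[
\EP(\mathcal A_\delta)\ge0.97\cdot0.99\,\exp\{-C(s^2+s)\log K\}.
\]
This completes the proof of Theorem \ref{th:ex}. \qed

\subsection{The corollary}

For fixed $K$, both theorems give a probability of at least $1/2$ when $s$ is small enough, and less than $1/2$ when $s$ is large enough. In Theorem \ref{th:app}, $s^2=\delta_{\rm app}/(K\delta)$, which proves the first claim.

In Theorem \ref{th:ex}, $s^2=D/(KL)$, and $D$ is decreasing in $L$. Let $L_*=J+\IF/\log\IF$, the value of $L$ at $\delta=\delta_{\rm ex}$. Since $\log L_*\asymp\log\IF$, we have $D\asymp L_*$ at $L=L_*$, with constants depending on $K$. Hence $s^2\le C_KL_*/L$ for $L\ge L_*$, and $s^2\ge c_KL_*/L$ for $L\le L_*$. This proves the second claim. \qed

\section*{References}
\begin{description}\small
\item Adrian, M., Soloff, J.~A. and Willett, R. (2024). Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268.
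\item Angel, O. and Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.
\item arXiv:2612.31638. Reproducibility in feature selection: fundamental limits and how bagging helps. Preprint.
\item arXiv:2612.46744. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. Preprint.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Breiman, L. (1996). Heuristics of instability and stabilization in model selection. \emph{Ann. Statist.}, 24.
\item Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S. and Sorrell, J. (2023). Stability is stable: connections between replicability, privacy, and adaptive generalization. \emph{STOC}. arXiv:2303.12921.
\item Bunea, F., She, Y. and Wegkamp, M.~H. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.}, 40.
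\item Charikar, M., Chekuri, C., Goel, A., Guha, S. and Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. \emph{FOCS}.
\item Chavel, I. (2006). \emph{Riemannian Geometry: A Modern Introduction}, 2nd edition. Cambridge University Press.
\item Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20.
\item Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58.
\item Hopkins, M., Impagliazzo, R., Kane, D., Liu, S. and Ye, C. (2024). Replicability in high dimensional statistics. \emph{FOCS}. arXiv:2406.02628.
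\item Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. \emph{STOC}.
\item Larsen, K.~G., Mathiasen, M.~E., Pabbaraju, C. and Svendsen, C. (2026). The sample complexity of replicable realizable PAC learning. arXiv:2602.19552.
\item Li, C.~T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory}, 64.
\item Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{J. R. Statist. Soc. B}, 72.
\item Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 21.
\item She, Y. (2017). Selective factor extraction in high dimensions. \emph{Biometrika}, 104.
\item She, Y. and Tran, H. (2019). On cross-validation for sparse reduced rank regression. \emph{J. R. Statist. Soc. B}, 81. arXiv:1812.11555.
\item Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81.
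\item Xu, H., Caramanis, C. and Mannor, S. (2012). Sparse algorithms are not stable: a no-free-lunch theorem. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 34.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27.
\item Zhang, G. (2026). Strictly replicable realizable learning: unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944.
\end{description}

\end{document}
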